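\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\bl}{{\boldsymbol{\lambda}}}
\newcommand{\bs}{{\boldsymbol{\sigma}}}
\newcommand{\bz}{{\boldsymbol{\zeta}}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\ba}{\mathbf{a}}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator*{\Res}{Res}

\title{Extremal statistics of non-intersecting Brownian bridges\\ from the Laguerre orthogonal ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $p$ non-intersecting Brownian bridges from $0$ to $0$, and the joint density $P_p(M,\tau_M)$ of their maximal height and of the time at which it occurs. For every $p$ we write this density as the average of a product of elementary non-negative factors over the Laguerre orthogonal ensemble. This extends the random matrix identity of Nguyen and Remenik from $M$ to the pair $(M,\tau_M)$. We deduce that the density, as a function of $\tau_M$, passes from two maxima to one at a unique height $M_p^*$ which increases with $p$, as observed by Rambeau and Schehr, and that $(M_p^*)^2=p/3+O(1)$. We also find the law of $\tau_M$ given $M$ in the whole range $p-M^2\gg p^{1/3}$: after an explicit change of variable, its density tends uniformly to $\frac{8}{3\pi}(1-b^2)^{3/2}$ on $[-1,1]$. For the Airy$_2$ process minus a parabola, we obtain a new formula for the joint density of the maximum and its position. Given that the maximum is $m\to-\infty$, the position divided by $\sqrt{|m|/2}$ has the same limit law.
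\end{abstract}

\section{Introduction}

An interface of the Kardar--Parisi--Zhang class \cite{KPZ} that grows from a seed takes a rounded shape. Near the top of this shape its fluctuations at large times are described by $\mathcal A_2(x)-x^2$, where $\mathcal A_2$ is the Airy$_2$ process \cite{PS,Joh}. The maximum $\mathcal M$ of this process and its position $\mathcal T$ locate the highest point of the droplet. They also give the rescaled optimal energy and the endpoint of a directed polymer with one free end. The first marginal is a Tracy--Widom law, $\mathrm{Prob}[\mathcal M\le m]=\mathcal F_1(2^{2/3}m)$ \cite{Joh}. The dependence between the two variables is less well understood.

A finite version of the problem is given by $p$ vicious walkers in a watermelon configuration. These are standard Brownian bridges $x_1(\tau)<\dots<x_p(\tau)$, $0<\tau<1$, which start and end at $0$ and are conditioned not to meet. Let $M$ be the maximum of $x_p$ and $\tau_M$ its time. As $p\to\infty$ one has, in distribution \cite[Corollary 1.3]{NR2},
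\begin{equation}\label{weak}
\Big(2p^{1/6}(M-\sqrt p),\ 2p^{1/3}(\tau_M-\tfrac12)\Big)\longrightarrow(\mathcal M,\mathcal T).
\end{equation}

Rambeau and Schehr \cite{RS,RS2} computed the joint density $P_p(M,\tau_M)$ in terms of the inverse of a $p\times p$ matrix of Hermite polynomials. They observed that, as a function of $\tau_M$, it is bell-shaped above some height $M_p^*$ and ``M-shaped'' below it, and that $M_p^*$ grows with $p$. Nguyen and Remenik proved a Fredholm determinant formula for $P_p$, together with tail bounds for $\tau_M$ \cite{NR2}. The density of $(\mathcal M,\mathcal T)$ was found in two forms \cite{MQR,Sch}, shown to agree in \cite{BLS}, and the tails of $\mathcal T$ were studied in \cite{Sch,QR,BL}.

For $M$ alone there is a more transparent description. Let $\lambda_1>\dots>\lambda_p>0$ be the eigenvalues of $\frac12X^{\mathsf T}X$, where $X$ is a $(p+1)\times p$ matrix of independent standard real Gaussians. This Laguerre orthogonal ensemble (LOE) has density $W(\bl)/Z_p$, with
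\begin{equation}\label{W}
W(\bl)=\prod_{i<j}(\lambda_i-\lambda_j)\prod_ie^{-\lambda_i}=\det_{1\le i,j\le p}\big[\lambda_i^{p-j}e^{-\lambda_i}\big].
\end{equation}
Then $2M^2$ has the law of $\lambda_1$ \cite{NR1}. Versions with drifts or with a restricted time interval are studied in \cite{FW,YZ,Rah}. These results concern the height and not its time.

In this paper we express the full joint density as a positive LOE average (Theorem~\ref{t1}). Positivity gives information that is hard to read from the determinants. We prove the observations of \cite{RS} on the shape of $P_p$ for every $p$, and locate $M_p^*$ (Theorem~\ref{t2}). We then determine the law of $\tau_M$ given $M$, with an error bound, whenever $p-M^2$ is large compared with $p^{1/3}$ (Theorem~\ref{t3}). Finally we pass to the Airy$_2$ limit (Theorem~\ref{t4}).

The opposite regime of a high maximum was analysed, for excursions, in \cite{Sch}. For a low maximum, the closest works describe paths pressed against a wall, macroscopically \cite{DKRZ} or at the critical height \cite{FV,LW}. It is also known that lower tail conditioning delocalizes last passage geodesics \cite{BGS}. To our knowledge the limit law of the position of the maximum in this regime has not been found before.

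\section{Method}

As in \cite{RS}, we cut the paths at the time $\tau$ of the maximum. We then merge the two resulting propagators into one by a product formula, and the LOE eigenvalues appear as the integration variables of that formula. For $M>0$ and $0<\tau<1$ we set
\begin{equation}\label{not}
u=\tau(1-\tau),\quad L=2M^2,\quad y=\frac{M^2}{2u},\quad z=\frac{M(2\tau-1)}{\sqrt u},\quad \delta=p-M^2 .
\end{equation}
Thus $y=L+z^2/2$ and $\rmd z/\rmd\tau=M/(2u^{3/2})$. We write $\langle\cdot\rangle$ for the LOE average, $F_p(L)=\mathrm{Prob}[\lambda_1<L]$, and $v_\pm=\max(\pm v,0)$. Constants $c_p>0$ depend only on $p$, while $c,C>0$ are absolute. All may change from line to line.

\paragraph{Density near a wall.}
Let the walkers first start and end at $0,\epsilon,\dots,(p-1)\epsilon$, at distances $a_i=M-(i-1)\epsilon>0$ from the level $M$. In terms of distances, the propagator of one walker killed at that level is
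\[
q_t(a,b)=\sqrt{\frac2{\pi t}}\,e^{-(a^2+b^2)/2t}\sinh\frac{ab}t,\qquad\text{and we put}\quad q_t'(a)=\partial_bq_t(a,b)\big|_{b=0}.
\]
For one free walker started at $M-a$, the maximum, its time and the endpoint have joint density $\frac12q'_\tau(a)q'_{1-\tau}(b)$ at $(M,\tau,M-b)$ \cite{She}.

Exchanging two paths after they meet does not change the function $\max_ix_i$. The Karlin--McGregor argument \cite{KM} therefore expresses the law of $(M,\tau_M)$ as a signed sum, over permutations of the endpoints, of the corresponding measures for independent walkers. Among independent walkers, one attains the maximum and the others stay below it. Hence the joint density is
\begin{equation}\label{cof}
\frac1{2D}\sum_{i,j}q'_\tau(a_i)\,q'_{1-\tau}(a_j)\,\cof_{ij}\big[q_1(a_k,a_l)\big],\qquad D=\det\Big[\frac{e^{-(a_i-a_j)^2/2}}{\sqrt{2\pi}}\Big],
\end{equation}
where $\cof_{ij}$ denotes a cofactor.

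On the event that all paths stay below $M$, the scaled distances $r_k=(M-x_k(\tau))/\sqrt u$ have the sub-probability density
\begin{equation}\label{rho0}
\rho(\br)=u^{p/2}D^{-1}\det\big[q_\tau(a_i,\sqrt u\,r_k)\big]\det\big[q_{1-\tau}(a_j,\sqrt u\,r_k)\big],\qquad r_1>\dots>r_p>0 .
\end{equation}
For such a density define
\[
\omega[\rho]=\int_{r_1>\dots>r_{p-1}>0}\ \lim_{r_p\to0}\frac{\rho(\br)}{r_p^2}\ \rmd r_1\cdots\rmd r_{p-1}.
\]
If $f_i$ and $g_j$ vanish at $0$, expansion along the column of $r_p$ and the Cauchy--Binet identity give
\begin{equation}\label{CB}
\omega\big[\det f_i(r_k)\,\det g_j(r_k)\big]=\sum_{i,j}f_i'(0)\,g_j'(0)\,\cof_{ij}\Big[\int_0^\infty f_kg_l\Big].
\end{equation}
So (\ref{cof}) reads
\begin{equation}\label{wall}
P_p(M,\tau)=\frac{\omega[\rho]}{2u^{3/2}}.
\end{equation}

\paragraph{A product formula.}
Put $\Pi(\br)=\prod_ir_i\prod_{i<j}(r_i^2-r_j^2)$. Let $Sp(p)$ be the group of $p\times p$ unitary quaternion matrices, let $\mathrm i,\mathrm j$ be quaternion units, and identify vectors with diagonal matrices. Harish-Chandra's formula \cite{HC} for this group is
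\begin{equation}\label{HC}
\varphi(\ba,\br):=\frac{\det[\sinh(a_ir_k)]}{\Pi(\ba)\Pi(\br)}=c_p\int_{Sp(p)}\exp\mathrm{Re\,tr}\big[g\,(\mathrm i\ba)\,g^*(\mathrm i\br)^*\big]\,\rmd g .
\end{equation}
In particular $\varphi$ is entire and grows at most exponentially in $\br$.

As $\epsilon\to0$ we have $D\sim c_p\prod_{i<j}(a_i-a_j)^2$, so $\Pi(\ba)^2/D\to c_pM^{p(p+1)}$. The powers of $u$ in (\ref{rho0}) cancel, and the limit is
\begin{equation}\label{rho1}
\rho(\br)=c_pM^{p(p+1)}e^{-py-|\br|^2/2}\,\Pi(\br)^2\,\varphi(\alpha\mathbf 1,\br)\,\varphi(\beta\mathbf 1,\br).
\end{equation}
Here $\mathbf 1=(1,\dots,1)$, $\alpha=M\sqrt u/\tau$ and $\beta=M\sqrt u/(1-\tau)$, so that $\alpha\beta=M^2$ and $(\alpha+\beta)^2=2y$. By dominated convergence, $\omega[\rho]$ converges locally uniformly in $(M,\tau)$. The paths converge in law to the watermelon, whose top path has a unique maximizer \cite{CH,NR2}. Thus (\ref{wall}) holds for the watermelon, with $\rho$ given by (\ref{rho1}).

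By (\ref{HC}) and the invariance of Haar measure,
\begin{equation}\label{prod}
\varphi(\alpha\mathbf 1,\br)\,\varphi(\beta\mathbf 1,\br)=c_p\int_{Sp(p)}\varphi(\bs(g),\br)\,\rmd g,
\end{equation}
where $\mathrm i\bs(g)$ is the diagonal form of $\alpha\mathrm i+\beta g\,\mathrm i\,g^*$. This is a continuous counterpart of Okada's rule for multiplying two rectangular symplectic characters \cite{Oka}.

To find $\bs$, use the Cartan decomposition $g=g_1e^{\mathrm j\boldsymbol\theta/2}g_2$, where $\theta_i\in[0,\pi]$ and $g_1,g_2\in U(p)$ commute with $\mathrm i$. The symmetric space $Sp(p)/U(p)$ has root system $C_p$ with all multiplicities equal to one. Its integration formula \cite[Ch.~I, \S5]{Hel} says that the angles have density proportional to
\[
\prod_i\sin\theta_i\prod_{i<j}|\cos\theta_i-\cos\theta_j| .
\]
Conjugation by $g_1$ turns $\alpha\mathrm i+\beta g\,\mathrm i\,g^*$ into the diagonal matrix $(\alpha+\beta e^{\mathrm j\boldsymbol\theta})\,\mathrm i$. Therefore
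\[
\sigma_i^2=\alpha^2+\beta^2+2\alpha\beta\cos\theta_i=2(y-\lambda_i),\qquad\lambda_i:=M^2(1-\cos\theta_i)\in(0,L).
\]
Once ordered, the $\lambda_i$ have density $c_pM^{-p(p+1)}\prod_{i<j}(\lambda_i-\lambda_j)$. Since $py=|\bs|^2/2+\sum_i\lambda_i$, formula (\ref{rho1}) becomes
\begin{equation}\label{mix}
\rho=\big\langle\mathbf 1_{\lambda_1<L}\,\rho_{\bs}\big\rangle,\qquad\rho_{\bs}(\br)=\frac{\Pi(\br)}{\Pi(\bs)}\det\big[q_1(\sigma_i,r_k)\big],
\end{equation}
up to a factor $c_p$.

This factor equals $1$. Indeed the kernel $q_1$ acts on odd polynomials as $e^{\partial^2/2}$, which is triangular with unit diagonal. By Cauchy--Binet, $\rho_{\bs}$ has mass $1$, and the mass of $\rho$ tends to $1$ as $M\to\infty$. Taking total masses in (\ref{mix}) recovers the identity of \cite{NR1}. We shall apply $\omega$ instead.

\section{Results for $p$ vicious walkers}

\paragraph{The joint density.}
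Let $\V$ be the space of functions $e^{-U}Q(U)$, with $Q$ a real polynomial of degree less than $p$. Let $\psi_{\bl}$ be the element of $\V$ that equals $1$ at $\lambda_1,\dots,\lambda_p$.

Choose odd polynomials $\chi_j$ of degree less than $2p$ with $(e^{\partial^2/2}\chi_j)(\sigma_i)=\mathbf 1_{i=j}$. Then $\rho_{\bs}=\det q_1(\sigma_i,r_k)\det\chi_j(r_k)$, and (\ref{CB}) gives
\[
\omega[\rho_{\bs}]=\sum_jq_1'(\sigma_j)\chi_j'(0)=\sqrt{2/\pi}\;(e^{-\partial^2/2}O)'(0).
\]
Here $O$ is the odd polynomial of degree less than $2p$ with $O(\sigma_j)=\sigma_je^{-\sigma_j^2/2}$, namely
\[
O(\sigma)=\sigma e^{-\sigma^2/2}\,\psi_{\bl}(y-\sigma^2/2).
\]
For a standard Gaussian $N$ we have $(e^{-\partial^2/2}O)'(0)=\E\,O'(iN)=-i\,\E[N\,O(iN)]$. Hence
\[
\omega[\rho_{\bs}]=\frac1\pi\int_\R r^2\psi_{\bl}(y+r^2/2)\,\rmd r=-\frac{4\sqrt2}{3\pi}\int_y^\infty(U-y)^{3/2}\psi_{\bl}'(U)\,\rmd U .
\]
Define
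\[
\eta=1-\frac{\langle\mathbf 1_{\lambda_1<L}\,\psi_{\bl}\rangle}{F_p(L)},\qquad\nu=\eta'\in\V .
\]
These functions depend on $p$ and $L$ but not on $\tau$. From (\ref{wall}) and (\ref{mix}),
\begin{equation}\label{abel}
P_p(M,\tau)=\frac{2\sqrt2}{3\pi}\,\frac{F_p(L)}{u^{3/2}}\int_y^\infty(U-y)^{3/2}\nu(U)\,\rmd U .
\end{equation}

We evaluate $\nu$ by an interlacing integral of Dixon--Anderson type \cite{And}:
\begin{equation}\label{DA}
-W(\bl)\,\psi_{\bl}'(U)=\int_{\lambda_{i+1}<\zeta_i<\lambda_i}W(U,\zeta_1,\dots,\zeta_{p-1})\,\rmd\bz .
\end{equation}
To prove it, note that the right side belongs to $\V$, and use the determinant in (\ref{W}). The integral of the right side over $U\in(\lambda_{j+1},\lambda_j)$ vanishes, because two rows become equal. Its integral over $(\lambda_1,\infty)$ is, after adding rows,
\[
\det\Big[\int_{\lambda_i}^\infty t^{p-j}e^{-t}\,\rmd t\Big]=W(\bl).
\]
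Its integral from $U$ to $\infty$ is thus an element of $\V$ equal to $W(\bl)$ at every $\lambda_j$. This proves (\ref{DA}).

Now integrate (\ref{DA}) over $L>\lambda_1>\dots>\lambda_p>0$. With $\zeta_0=L$ and $\zeta_p=0$, each $\lambda_i$ ranges freely over $(\zeta_i,\zeta_{i-1})$, and so
\begin{equation}\label{nu}
F_p(L)\,\nu(U)=\frac1{Z_p}\int_{L>\zeta_1>\dots>\zeta_{p-1}>0}W(U,\bz)\prod_{i=0}^{p-1}(\zeta_i-\zeta_{i+1})\,\rmd\bz .
\end{equation}
In (\ref{abel}) we have $U>y\ge L$, so $(U,\bz)$ is again an ordered LOE configuration. We have proved our main formula.

\begin{theorem}\label{t1}
For all $p\ge1$, $M>0$ and $0<\tau<1$, with $\lambda_{p+1}=0$,
\begin{equation}\label{main}
P_p(M,\tau)=\frac{2\sqrt2}{3\pi\,[\tau(1-\tau)]^{3/2}}\left\langle\Big(\lambda_1-\frac{M^2}{2\tau(1-\tau)}\Big)_+^{3/2}\,(2M^2-\lambda_2)_+\prod_{i=2}^p(\lambda_i-\lambda_{i+1})\right\rangle .
\end{equation}
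\end{theorem}

For $p=1$ this is the classical density $\sqrt{2/\pi}\,M^2u^{-3/2}e^{-M^2/2u}$. For $p=2$ and $\tau=\frac12$, integration over $M$ gives $4-7/(2\sqrt2)$, in agreement with the marginal computed in \cite{RS}.

\paragraph{The zeros of $\nu$.}
We shall use the following consequence of Rolle's theorem. A nonzero sum $\sum_iQ_i(x)e^{b_ix}$, with real polynomials $Q_i$ and distinct real $b_i$, has fewer than $\sum_i(1+\deg Q_i)$ real zeros, counted with multiplicity. In particular, in the space $\V_1=\V\oplus\R$ we may prescribe any $p$ real zeros, and the resulting nonzero function has no others.

The function $\eta\in\V_1$ satisfies, for some $\kappa>0$,
\begin{equation}\label{orth}
\int_0^L\eta\,G=\kappa\,\big[G(L)+(-1)^pG(0)\big]\qquad\text{for all }G\in\V_1 .
\end{equation}
To see this, let $\Lambda(t_0,\dots,t_p)$ be the determinant with rows $(1,t_j^{p-1}e^{-t_j},\dots,e^{-t_j})$. Then $\Lambda(U,\bl)=W(\bl)(1-\psi_{\bl}(U))$, which by (\ref{DA}) is positive when the arguments decrease. By antisymmetry,
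\[
Z_pF_p(L)\int_0^L\eta\,G=\int_{L>t_0>\dots>t_p>0}\Lambda(\mathbf t)\sum_{j=0}^p(-1)^jG(t_j)\,\rmd\mathbf t .
\]
Insert the elementary identity
\[
2\sum_{j=0}^p(-1)^jG(t_j)=G(L)+(-1)^pG(0)-\int_0^LG'(x)\prod_{j=0}^p\mathrm{sgn}(x-t_j)\,\rmd x .
\]
After the $p+2$ variables are ordered, the last term contributes the integral of a determinant whose columns are $G'$ and a basis of $\V_1$. This vanishes because $G'\in\V_1$, and (\ref{orth}) follows.

We claim that $\eta$ changes sign $p$ times in $(0,L)$. If it had at most $p-2$ sign changes, we could take $G$ with simple zeros at these points and its remaining zeros at $0$ and $L$, at least one at each. Then $\eta G$ would keep one sign, contradicting (\ref{orth}). If it had $p-1$ sign changes, we could put the last zero at $0$ or at $L$, obtaining $G_0$ and $G_L$ which both have the sign of $\eta$. Then (\ref{orth}) would give $G_0(L)>0$ and $(-1)^pG_L(0)>0$, which is incompatible with $p-1$ sign changes.

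So $\eta$ has simple zeros $L>\mu_1>\dots>\mu_p>0$. By Rolle's theorem,
\begin{equation}\label{real}
\nu(U)\propto e^{-U}\prod_{i=1}^{p-1}(U-\gamma_i),\qquad\mu_{i+1}<\gamma_i<\mu_i .
\end{equation}
On $(\mu_1,\infty)$ the function $\eta$ increases from $0$ to $1$. Let $Y$ be a random variable with the log-concave density $\nu(L+v)$ on $v>\mu_1-L$. Then (\ref{abel}) takes the form
\begin{equation}\label{PY}
P_p(M,\tau)=\frac{2\sqrt2}{3\pi}\,\frac{F_p(L)}{u^{3/2}}\ \E\big(Y-\tfrac12z^2\big)_+^{3/2}.
\end{equation}
Since $\int_\R(v-b^2)_+^{3/2}\rmd b=\frac{3\pi}8v_+^2$, this says that, given $M$, the variable $z$ evaluated at $\tau_M$ satisfies
\begin{equation}\label{fact}
z\overset{\rm law}=\sqrt{2V}\,B .
\end{equation}
Here $V$ has density proportional to $v^2\nu(L+v)$ on $v>0$, and $B$ is independent of $V$ with density $\frac8{3\pi}(1-b^2)_+^{3/2}$.

\paragraph{The mean of $Y$.}
Let $H(k)$ be $k$ times the difference of the two sides of (\ref{orth}) for $G(U)=e^{k(U-L)}$. This entire function vanishes to order at least $p$ at $k=-1$ and at least $2$ at $k=0$. For $k<1$, integration by parts gives $H(k)=J(k)-e^{-kL}\tilde J(k)$, with
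\[
J(k)=\E\,e^{kY_+}-\kappa k,\qquad\tilde J(k)=\eta(0)+\int_0^\infty\nu(U)e^{kU}\rmd U+(-1)^p\kappa k .
\]
Both $R=(1-k)^pJ$ and $\tilde R=(1-k)^p\tilde J$ are polynomials of degree $p+1$. The polynomials $R(-k)$ and $\tilde R(k)$ have the same leading coefficient $\kappa$, so $S(k)=R(-k)-\tilde R(k)$ has degree at most $p$.

The function $R(k)e^{kL/2}-\tilde R(k)e^{-kL/2}$ vanishes to order at least $p$ at $\pm1$ and at least $2$ at $0$. So does twice its even part, which is $S(-k)e^{kL/2}+S(k)e^{-kL/2}$. These $2p+2$ zeros force $S=0$. Hence
\begin{equation}\label{refl}
H(k)=J(k)-e^{-kL}\Big(\frac{1+k}{1-k}\Big)^pJ(-k).
\end{equation}
Now $J(0)=1$ and $H'(0)=0$ give $J'(0)=p-L/2=\delta$. In other words, $\E Y_+=\delta+\kappa$.

To bound $\kappa$, take $G\in\V_1$ with zeros $\mu_2,\dots,\mu_p,0$, positive beyond the largest one. It increases there, because Rolle's theorem accounts for all $p-1$ zeros of $G'$. Also $\eta G\le0$ on $(0,\mu_1)$. Thus (\ref{orth}) gives $\kappa\le\int_{\mu_1}^L\eta=\E Y_-$, and we conclude that
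\begin{equation}\label{mean}
\E Y\le\delta<\E Y_+ .
\end{equation}

\paragraph{Concentration of $Y$.}
Suppose that $\delta>0$, and put $n=(\delta^3/p)^{1/2}$, so that $n\le\delta\le p$. We show that, for $n$ larger than an absolute constant $n_0$,
\begin{equation}\label{conc}
|\E\,\Theta-1|+\E(\Theta-1)^2\le C/n,\qquad\Theta=Y/\delta .
\end{equation}
The main step is to find an absolute constant $K\ge1$ such that $I=(L-4K\delta,L)$ contains at least $cn$ of the zeros $\gamma_i$. If $L\le4K\delta$, it contains all $p-1$ of them. Suppose then that $L>4K\delta$, and let $U_0=L-2K\delta$ be the centre of $I$.

We first construct many functions localized near $U_0$. The Laguerre functions $e_j(U)=(-1)^j\sqrt2\,e^{-U}\mathsf L_j(2U)$ are orthonormal on $(0,\infty)$. If $G=\sum_jb_je_j$, their recurrence shows that the coefficient of $e_j$ in $(U-U_0)G$ is
\[
\tfrac j2(b_{j+1}-2b_j+b_{j-1})+(2j+\tfrac12-U_0)\,b_j+\tfrac12b_{j+1}.
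\]
Let $l=2\lceil\sqrt{p/\delta}\,\rceil$. The interval $[U_0/2-\delta,U_0/2]\subset[0,p-2]$ contains $d\ge n/6$ disjoint blocks of integers $\{j_0,\dots,j_0+l\}$. To each block attach the vector $b_{j_0+i}=i^2(l-i)^2$, extended by zero. Its second difference has norm at most $Cl^{-2}\|b\|$. Both the vector and its image under $U-U_0$ are supported in the block. These vectors therefore span a $d$-dimensional space $\mathcal E$ on which
\begin{equation}\label{quasi}
\|(U-U_0)G\|\le C(p\,l^{-2}+\delta)\|G\|\le C_0\,\delta\,\|G\| ,
\end{equation}
with $C_0\ge1$ independent of $K$. We choose $K=C_0$.

Next we use a classical quadrature argument for quasi-orthogonal polynomials \cite{Sho}. Apply (\ref{orth}) to the derivative of $e^{-U}U^2(L-U)^2Q(U)$, with $\deg Q\le p-5$, and integrate by parts. This shows that $\prod_i(U-\gamma_i)$ is orthogonal to all such $Q$ for the weight $U^2(L-U)^2e^{-2U}$ on $(0,L)$. The interpolatory quadrature for this weight with nodes $\gamma_i$ is therefore exact up to degree $2p-6$. At most one of its coefficients is non-positive. If there were two, the product of $(U-\gamma_i)^2$ over the other $p-3$ nodes would have a non-positive integral.

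Suppose that $I$ contains at most $d-4$ nodes. Then some nonzero $G\in\mathcal E$ vanishes at these nodes, at $0$ and $L$, and at the node with a non-positive coefficient if there is one. Write $G=e^{-U}U(L-U)Q$, where $\deg Q\le p-4$. The quadrature applied to $[4K^2\delta^2-(U-U_0)^2]\,Q^2$ gives
\[
\int_0^L\big[4K^2\delta^2-(U-U_0)^2\big]G^2\,\rmd U\le0 .
\]
The integrand is also non-positive on $(L,\infty)$, so this contradicts (\ref{quasi}). Hence $I$ contains at least $d-3\ge cn$ zeros.

By (\ref{real}), on the support of $Y$ we now have
\[
-\partial_v^2\log\nu(L+v)=\sum_i\frac1{(L+v-\gamma_i)^2}\ge\frac{cn}{(v+4K\delta)^2},\qquad v+4K\delta>0 .
\]
The Brascamp--Lieb inequality \cite{BrL} states that $\Var Y\le\E[1/\Phi''(Y)]$ for a density $e^{-\Phi}$ on an interval with $\Phi''>0$. Together with (\ref{mean}) it gives
\[
\Var Y\le\frac{\Var Y+(4K+1)^2\delta^2}{cn},\qquad\text{so that}\qquad\Var Y\le\frac{C\delta^2}n .
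\]
From $\delta<\E Y_+\le(\E Y)_++\sqrt{\Var Y}$ we get $\E Y\ge\delta/2$. Then
\[
0\le\delta-\E Y\le\E Y_-\le\frac{\Var Y}{4\,\E Y}\le\frac{C\delta}n ,
\]
which completes the proof of (\ref{conc}).

\paragraph{From two maxima to one.}
Fix any $p\ge1$ and $M>0$. The density is symmetric under $\tau\to1-\tau$, and $y$ decreases from $\infty$ to $L$ as $\tau$ goes from $0$ to $\frac12$. By (\ref{PY}), the density is proportional to $y^{3/2}\,\E(L+Y-y)_+^{3/2}$. The second factor is a convolution of log-concave functions. The product is thus strictly log-concave in $y$, and it tends to $0$ at infinity. Its logarithmic derivative at $y=L$ is
\[
\frac32\Big(\frac1L-\frac1{A_p(L)}\Big),\qquad A_p(L)=\frac{\E\,Y_+^{3/2}}{\E\,Y_+^{1/2}} .
\]
There is therefore one maximum in $\tau$ if $A_p(L)\le L$, and there are exactly two otherwise.

By (\ref{nu}), with $\xi_i=\zeta_i-L$, the number $A_p(L)$ is the mean of $v$ for the weight
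\[
\mathcal N_p=v_+^{1/2}e^{-v}\prod_{i=1}^{p-1}e^{-\xi_i}(v-\xi_i)_+\prod_{1\le i<j<p}(\xi_i-\xi_j)_+\prod_{i=0}^{p-1}(\xi_i-\xi_{i+1})_+ ,
\]
where $\xi_0=0$ and $\xi_p=-L$ are held fixed. As a function of $(v,\xi_1,\dots,\xi_p)$, each factor satisfies
\[
f(\mathbf x\vee\mathbf x')\,f(\mathbf x\wedge\mathbf x')\ge f(\mathbf x)\,f(\mathbf x'),
\]
with coordinatewise maximum and minimum. This property passes to products and to marginals, and it implies that increasing functions are non-negatively correlated \cite{KR}. Log-concavity and positive association of ordered log-gases were exploited for other purposes in \cite{BKM}.

The property for the marginal in $(v,\xi_p)$ says that $\nu(L+v)$, $v>0$, decreases in the likelihood ratio order as $L$ grows. So the positive continuous function $A_p$ is non-increasing, and $A_p(L)=L$ has a unique solution $L_p^*=2(M_p^*)^2$. For the same reason $V$ in (\ref{fact}) decreases stochastically in $M$. So does $|\tau_M-\frac12|$, which is an increasing function of $|z|/M$.

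To compare $p$ with $p+1$, condition $\mathcal N_{p+1}$ on $\xi_p=-L'$, where $L'<L$. The resulting weight is $\mathcal N_p$ at $L'$, multiplied by $\prod_{1\le i<p}(\xi_i+L')_+$ and by $v+L'$. The first factor is increasing, so it does not lower the mean of $v$. The second then raises it strictly. The conditional mean thus exceeds $A_p(L')\ge A_p(L)$. It follows that $A_{p+1}>A_p$ and $M_{p+1}^*>M_p^*$.

Finally, log-convexity of moments and (\ref{mean}) give $A_p(L)\ge\E[Y\,|\,Y>0]>p-M^2$. Hence $(M_p^*)^2>p/3$. For $a=\frac12,\frac32,2$ and all real $x$ we have $|x_+^a-1-a(x-1)|\le C(x-1)^2$, so (\ref{conc}) gives
\begin{equation}\label{mom}
\E\,\Theta_+^a=1+O(1/n).
\end{equation}
When $M^2\le p/2$ we have $n\ge p/\sqrt8$. For large $p$ this yields $A_p(L)-L=p-3M^2+O(1)$, uniformly in that range. We have proved the following.

\begin{theorem}\label{t2}
For every $p\ge1$ there is a height $M_p^*$ with these properties.
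\begin{enumerate}
\item[(i)] If $M\ge M_p^*$, the symmetric function $\tau\mapsto P_p(M,\tau)$ increases strictly on $(0,\frac12]$. If $M<M_p^*$, it increases strictly up to a point of $(0,\frac12)$ and then decreases strictly up to $\frac12$.
\item[(ii)] The sequence $M_p^*$ increases strictly from $M_1^*=\sqrt3/2$, and $p/3<(M_p^*)^2\le p/3+C$ for an absolute constant $C$.
\end{enumerate}
Moreover, the conditional law of $|\tau_M-\frac12|$ given $M$ is stochastically decreasing in $M$.
\end{theorem}

\paragraph{The time of a low maximum.}
By (\ref{PY}), the conditional density of $z/\sqrt{2\delta}$ given $M$ is
\[
f_{p,M}(b)=\frac8{3\pi}\,\frac{\E(\Theta-b^2)_+^{3/2}}{\E\,\Theta_+^2}.
\]
For all real $x$ and $b$,
\[
\Big|(x-b^2)_+^{3/2}-(1-b^2)_+^{3/2}-\tfrac32(1-b^2)_+^{1/2}(x-1)\Big|\le|x-1|^{3/2}.
\]
Taking $x=\Theta$ and using (\ref{conc}) and (\ref{mom}), we obtain a local limit theorem.

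\begin{theorem}\label{t3}
There are absolute constants $n_0$ and $C$ with the following property. Let $0<M<\sqrt p$, and suppose that $n=(p-M^2)^{3/2}/\sqrt p\ge n_0$. Then the conditional density $f_{p,M}$, given $M$, of
\[
\frac{M\,(2\tau_M-1)}{\sqrt{2\,(p-M^2)\,\tau_M(1-\tau_M)}}
\]
satisfies
\begin{equation}\label{llt}
\sup_{b\in\R}\Big|f_{p,M}(b)-\frac8{3\pi}(1-b^2)_+^{3/2}\Big|\le C\,n^{-3/4}.
\end{equation}
\end{theorem}

One law thus covers all heights from $M$ near $0$ up to the Tracy--Widom window. For example, if $M^2/p\to a\in(0,1)$, the time $\tau_M$ no longer concentrates at $\frac12$. Its limit law fills the interval $|2\tau_M-1|\le\sqrt{(1-a)/(1+a)}$.

\section{Application to stochastic growth processes}

We now let $p\to\infty$ in the window (\ref{weak}). The quantity that converges most simply is $h(v)=\E(Y-v)_+$, $v\ge0$. Since $J'(0)=\delta$, we have
\[
J(k)=1+\delta k+k^2\int_0^\infty e^{kv}h(v)\,\rmd v .
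\]
Multiply (\ref{refl}) by $-k^{-2}e^{-kv}$ and take the residue at $k=1$. As $H$ is entire and $h\in\V$, we find the closed equation
\begin{equation}\label{heq}
h(v)=\int_0^\infty\phi(v+w)\,\big[h(w)+w-\delta\big]\,\rmd w,\qquad\phi(v)=-\Res_{k=1}\Big(\frac{1+k}{1-k}\Big)^pe^{-k(L+v)} .
\end{equation}

Put $\ell=(2p)^{1/3}$ and $L=2p+\ell s$, with $s$ in a compact set, so that $\delta=-\ell s/2$. Then
\[
\ell\,\phi(\ell v)=\frac1{2\pi i}\int e^{p\,g(k/\ell)-k(s+v)}\,\rmd k,\qquad g(k)=\log\frac{1+k}{1-k}-2k .
\]
The contour is polygonal and runs from $\infty\,e^{-i\pi/4}$ through $1-i$ and $1+i$ to $\infty\,e^{i\pi/4}$. We have $p\,g(k/\ell)\to k^3/3$ locally uniformly, and
\[
\frac{\rmd}{\rmd r}\,\mathrm{Re}\,g(re^{\pm i\pi/4})=-\frac{\sqrt2\,r^2(1+r^2)}{1+r^4}.
\]
Hence $p\,\mathrm{Re}\,g(k/\ell)\le-c\min(|k|^3,\ell^2|k|)$ on the two rays. Since $\mathrm{Re}\,k\ge1$ on the contour, dominated convergence gives
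\[
|\ell\,\phi(\ell v)-\Ai(s+v)|\le o(1)\,e^{-v},\qquad v\ge0,
\]
uniformly in $s$ and $v$.

The rescaled operator in (\ref{heq}) therefore converges in Hilbert--Schmidt norm on $L^2(0,\infty)$ to the operator $\mathsf B_s$ with kernel $\Ai(s+v+w)$. The inhomogeneous term converges in $L^2$. The operator $1-\mathsf B_s$ is invertible, because $\det(1-\mathsf B_s)=\mathcal F_1(s)>0$ \cite{FS}. Thus $h(\ell v)/\ell$ converges in $L^2$ to the unique solution $h_s\in L^2(0,\infty)$ of
\begin{equation}\label{hs}
h_s(v)=\int_0^\infty\Ai(s+v+w)\,\Big[h_s(w)+w+\frac s2\Big]\,\rmd w .
\end{equation}
Using the two equations once more, we get $|h(\ell v)/\ell-h_s(v)|\le o(1)\,e^{-v}$.

Set $z=\sqrt{2\ell}\,t$. By (\ref{PY}) and $\int_\R(a-r^2)_+\rmd r=\frac43a_+^{3/2}$, the joint density of $(s,t)$ is exactly
\[
\frac{2p}{L}\,\frac{F_p(L)}\pi\int_\R\frac{h\big(\ell(t^2+r^2)\big)}\ell\,\rmd r .
\]
By (\ref{weak}), the pair $(s,t)$ converges in law to $(2^{2/3}\mathcal M,2^{1/3}\mathcal T)$, and $F_p(L)\to\mathcal F_1(s)$ uniformly. The last display converges locally uniformly, and so its limit is the density of that pair.

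For $s=2^{2/3}m<0$ the conditional densities of $t$ converge too. Indeed their normalizations converge by the exponential bound, and they stay away from zero because $\int_0^\infty h=\frac12\E Y_+^2\ge\frac12\delta^2$. Finally, $n=|m|^{3/2}$ and $z/\sqrt{2\delta}=t\sqrt{2/|s|}$ for every $p$. The bound (\ref{llt}) therefore survives the limit.

\begin{theorem}\label{t4}
The maximum $\mathcal M$ of $\mathcal A_2(x)-x^2$ and its position $\mathcal T$ have the joint density
\begin{equation}\label{airy}
\mathcal P_{\rm Airy}(m,x)=\frac2\pi\,\mathcal F_1(s)\int_\R h_s\big(2^{2/3}x^2+r^2\big)\,\rmd r,\qquad s=2^{2/3}m,
\end{equation}
where $h_s\ge0$ is the solution of (\ref{hs}). For $m\le-n_0^{2/3}$, the conditional density $f_m$ of $\mathcal T/\sqrt{|m|/2}$ given $\mathcal M=m$ satisfies
\[
\sup_{b\in\R}\Big|f_m(b)-\frac8{3\pi}(1-b^2)_+^{3/2}\Big|\le C\,|m|^{-9/8}.
\]
\end{theorem}

The expressions of \cite{MQR,Sch,BLS} are bilinear in functions that depend on the position $x$. Formula (\ref{airy}) is linear in a single non-negative function, which serves for all $x$.

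In terms of growth, the second statement describes a droplet whose top is unusually low. The mean profile $-x^2$ lies above the level $m$ on $|x|<\sqrt{|m|}$. The top is asymptotically spread over the smaller interval $|x|<\sqrt{|m|/2}$. The same holds for the endpoint of the directed polymer, when the limit of large length is taken first.

\section{Conclusion}

The joint law of the maximum of $p$ non-intersecting Brownian bridges and of its time is the positive LOE average (\ref{main}). This determines the shape of the density for every $p$, with a transition at $M_p^*\sim\sqrt{p/3}$. It also gives the law of the position of a low maximum, both for the walkers and for the Airy$_2$ process minus a parabola.

Two questions are not treated here. The product formula uses a single wall, and we have no analogue of (\ref{main}) for excursions. We have also not shown that the law $\frac8{3\pi}(1-b^2)^{3/2}$ holds in a microscopic growth model when the depth $|m|$ grows with time.

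\end{document}
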